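\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

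\title{On the Targets of Displacement Convex Losses\\ and the Sharp Energy Barrier for Convex Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many samplers and generative models minimize a loss over the Wasserstein space, and their standard guarantees ask for this loss to be displacement convex. The Kullback--Leibler divergence has this property only for log-concave targets, and its alternatives have been examined one at a time. We determine which targets admit \emph{some} displacement convex loss, within a class that contains the usual $f$-divergences, kernel discrepancies, and transport distances. In the first part, we prove that a positive continuous density on $\R^d$, $d\geq2$, admits such a loss if and only if an explicit system of linear inequalities has a positive solution. In that case one explicit loss always works. Otherwise, all the convex losses share a spurious global minimizer. In the second part, we deduce that no convex loss can identify a target with an energy barrier of height $d\log\frac{d}{d-1}$, a quantity between $1$ and $\log 4$. This constant is optimal in every dimension. In particular, convexity does not require unimodality: some bimodal Gaussian mixtures, and targets with arbitrarily many modes, admit a displacement convex loss.
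\end{abstract}

\textbf{Keywords:} sampling, generative modeling, displacement convexity, Wasserstein gradient flows, multimodality

\section{Introduction}

Log-concave sampling is a convex optimization problem over probability measures. Multimodal sampling is not, at least for the losses in common use. This article measures how much of the difference is due to the choice of the loss: \emph{a well-chosen loss can make a multimodal target convex, but only across an energy barrier of about one nat.}

Given a target $Q$ with density $q=e^{-V}$ on $\R^d$, a popular way of designing a sampler is to select a loss $\cL$ that vanishes only at $Q$, and to move particles along its Wasserstein gradient flow \citep{jko,wibisono}. The notion of convexity suited to these dynamics is convexity along optimal-transport interpolations, or \emph{displacement convexity} \citep{mccann}. The Kullback--Leibler divergence enjoys it exactly when $V$ is convex \citep[Section~9.4]{ags}. Many other losses have been tried, including the maximum mean discrepancy \citep{arbel}, the sliced Wasserstein distance \citep{liutkus}, the $\chi^2$-divergence \citep{chewi}, and the kernel Stein discrepancy \citep{korba}. Lack of convexity is a recurring obstacle in this line of work; see \citet{chen}, who ask for a tractable divergence whose flow converges globally. To our knowledge, the question underlying these attempts has remained open: \emph{for which targets does a displacement convex loss exist at all?}

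Two kinds of partial answers are available. On the positive side, the generalized relative entropies of \citet{ohta} extend convexity to heavy-tailed targets. For all of these, $q^{-1/d}$ is convex, so that they are convex measures in the sense of \citet{borell} and in particular unimodal. On the negative side, \citet{css} showed that for $d\geq2$, a displacement convex function that is continuous on the whole Wasserstein space is convex along arbitrary couplings (see also \citealp{parker}). If such a function has a minimizer, then it is minimized by a Dirac mass \citep[Theorem~2.12]{dimarino}. This disposes of continuous losses for every target. It says nothing about losses that depend on the density, which include all the successful examples, and therefore it cannot separate good targets from bad ones.

We answer the question for all losses satisfying a mild stability condition at the target (Definition~\ref{def:loss}). Writing $s:=q^{-1/d}$, we prove that a displacement convex loss exists if and only if there is a positive function $h$ such that, for every $x$,
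\[
y\mapsto d\,\frac{s(y)}{s(x)}-\frac{h(y)}{h(x)}\quad\text{has a supporting hyperplane at }x.
\]
A constant $h$ recovers Borell's class, and nonconstant ones reach multimodal targets. Yet the mere positivity of $h$ keeps $q$ within a factor $(1-1/d)^{-d}\leq 4$ of Borell's class, and this factor cannot be improved.

\paragraph{Outline} We proceed in the following order.
\begin{itemize}
\item Section~\ref{sec:prelim} specifies the class of losses and recalls the facts we need on displacement interpolation.
\item Section~\ref{sec:shape} characterizes the targets that admit a convex loss, by constructing a loss (Section~\ref{sec:sufficient}) and by constructing spurious minimizers (Section~\ref{sec:necessary}).
\item Section~\ref{sec:barrier} derives the bound on energy barriers and its consequences for sampling.
\item Section~\ref{sec:recover} exhibits multimodal targets with a convex loss and shows that the bound is sharp.
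\item Appendix~\ref{sec:appendix} contains the particle construction behind the spurious minimizers.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

This section fixes the setting and collects the classical results used in the proofs.

\subsection{Notations and definitions}

Unless stated otherwise, $d\geq2$. We write $\norm{\cdot}$ for the Euclidean norm and $e_1,\dots,e_d$ for the canonical basis. Let $\cP$ be the set of absolutely continuous probability measures on $\R^d$ with finite second moment, endowed with the Wasserstein distance $W_2$. We use the same letter for $\mu\in\cP$ and its density.

A \emph{target} is a measure $Q\in\cP$ whose density $q$ is continuous, positive, and such that $\int q^{1-1/d}<+\infty$. By H\"older's inequality, the last condition is automatic if $d\geq3$ or if $Q$ has a third moment. We set
\[
V:=-\log q,\qquad s:=q^{-1/d}=e^{V/d},\qquad \cD_M:=\{\mu\in\cP\mid\mu\leq Mq\}\quad(M\geq1).
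\]
Up to a constant factor, $s(x)$ is the spacing between neighboring particles near $x$ in a large sample from $Q$.

For $\mu_0,\mu_1\in\cP$, Brenier's theorem provides a $\mu_0$-almost-everywhere unique gradient of a convex function $T$ such that $T_\sharp\mu_0=\mu_1$. The \emph{displacement interpolation} is $\mu_t:=(T_t)_\sharp\mu_0$, where $T_t:=(1-t)\,\mathrm{id}+tT$. A function $\cL$ on $\cP$ is \emph{displacement convex} if $t\mapsto\cL(\mu_t)$ is convex on $[0,1]$ for all $\mu_0,\mu_1\in\cP$.

\begin{definition}[admissible losses and convexifiable targets]\label{def:loss}
A function $\cL:\cP\to[0,+\infty]$ is an \emph{admissible loss} for the target $Q$ if
\begin{itemize}
\item[(A1)] it is lower semicontinuous for $W_2$;
\item[(A2)] for every $M\geq1$, it is bounded on $\cD_M$, and $\cL(\mu_n)\to0$ whenever $\mu_n\in\cD_M$ and $\int\abs{\mu_n-q}\to0$.
\end{itemize}
In particular, $\cL(Q)=0$. The target $Q$ is \emph{convexifiable} if it has a displacement convex admissible loss that vanishes only at $Q$.
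\end{definition}

No formula is imposed on the loss, which may depend on $Q$ in an arbitrary way. Condition (A2) says that a model with a bounded likelihood ratio, and which is nearly correct in total variation, has a small loss. Every $f$-divergence $\int f(\mu/q)\dd Q$, with $f$ convex and continuous on $[0,+\infty)$ and $f(1)=0$, is admissible. So is every nonnegative $W_2$-continuous function vanishing at $Q$, since $\cD_M$ is compact for $W_2$ and $L^1$-convergence within $\cD_M$ implies $W_2$-convergence. This covers Wasserstein, sliced, and Sinkhorn distances, kernel discrepancies with continuous kernels of moderate growth, and all sums of the above.

Some condition like (A2) is needed for the question to make sense: the function equal to $0$ at $Q$ and to $+\infty$ elsewhere is always displacement convex. Note however that (A2) leaves out the Fisher divergence and the forward divergence $\mathrm{KL}(Q\,\|\,\mu)$, which are infinite for some $\mu\in\cD_M$ as soon as $M>1$.

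\subsection{Displacement calculus}

We rely on the following facts, due to \citet{mccann}.

\begin{proposition}[basic displacement calculus]\label{prop:mccann}
Let $\mu_0,\mu_1\in\cP$. Then $\mu_t\in\cP$ for every $t\in[0,1]$, and:
\begin{itemize}
\item[(i)] for $\mu_0$-almost every $x$, the map $T$ has a symmetric positive definite derivative $DT(x)$, and $t\mapsto\det(DT_t(x))^{1/d}$ is concave;
\item[(ii)] for every $t$, we have $\mu_0(x)=\mu_t(T_t(x))\det DT_t(x)$ for $\mu_0$-almost every $x$.
\end{itemize}
\end{proposition}

In words, along an interpolation the position of a particle is affine in time and its spacing $\mu_t(T_t(x))^{-1/d}$ is concave. The classical energies treat these two variables separately. The next section treats them jointly.

\section{The shape of convexifiable targets}\label{sec:shape}

We begin with three situations that a general criterion must account for.

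\begin{example}[simple targets]\label{ex:simple}
\leavevmode
\begin{itemize}
\item[(i)] If $V$ is convex, then the Kullback--Leibler divergence shows that $Q$ is convexifiable.
\item[(ii)] In dimension one, quantile functions are interpolated linearly, so that $W_2^2(\cdot,Q)$ is displacement convex for every $Q$. Any obstruction must therefore use $d\geq2$.
\item[(iii)] The mixture $Q_m:=\frac12\mathcal N(-me_1,I_d)+\frac12\mathcal N(me_1,I_d)$ has potential $\frac12\norm{x}^2-\log\cosh(mx_1)$, up to a constant. It is log-concave for $0\leq m\leq1$ and bimodal for $m>1$. In the latter case, the results recalled in the introduction do not tell whether it is convexifiable.
\end{itemize}
\end{example}

Our criterion involves the function
\[
c(x,y):=1+d\left(\frac{s(y)}{s(x)}-1\right),
\]
which does not depend on the normalizing constant of $q$.

\begin{definition}[certificate]
A function $h:\R^d\to(0,+\infty)$ is a \emph{certificate} for $Q$ if for every $x\in\R^d$ there exists $p(x)\in\R^d$ such that
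\begin{equation}\label{eq:certificate}
\frac{h(y)}{h(x)}\leq c(x,y)+\langle p(x),y-x\rangle\qquad\text{for all }y\in\R^d.
\end{equation}
\end{definition}

These inequalities are linear in the pair $(h,hp)$. Next, let $\cH$ be the set of functions $\Phi:\R^d\times[0,+\infty)\to[0,+\infty)$ that are convex, $1$-Lipschitz, and nonincreasing in their last variable. We define
\[
\cI_\Phi(\mu):=\int\Phi\big(x,\mu(x)^{-1/d}\big)\dd\mu(x),\qquad
\cL^\star_Q(\mu):=\sup_{\Phi\in\cH}\big\{\cI_\Phi(\mu)-\cI_\Phi(Q)\big\}.
\]
Each $\cI_\Phi$ is finite on $\cP$ because $0\leq\Phi(x,\sigma)\leq\Phi(0,0)+\norm{x}$. Adversarial losses with convex critics of the position alone were introduced by \citet{domingo}. Here the critic also sees the spacing.

\begin{theorem}[characterization of convexifiable targets]\label{thm:main}
Let $Q$ be a target on $\R^d$, $d\geq2$. The following properties are equivalent:
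\begin{itemize}
\item[(i)] $Q$ is convexifiable;
\item[(ii)] $Q$ has a certificate;
\item[(iii)] $\cL_Q^\star$ vanishes only at $Q$.
\end{itemize}
If they fail, then there exists $\mu\in\cP\setminus\{Q\}$, equal to $Q$ outside a compact set, at which all the displacement convex admissible losses vanish.
\end{theorem}

Section~\ref{sec:sufficient} proves that (ii)$\implies$(iii)$\implies$(i). Section~\ref{sec:necessary} proves that if there is no measure $\mu$ as in the last assertion, then (ii) holds. Since (i) excludes such a measure, this completes the proof.

\subsection{From certificates to convex losses}\label{sec:sufficient}

We first check that $\cL^\star_Q$ is a legitimate candidate whatever the target, which gives (iii)$\implies$(i).

\begin{proposition}[a universal convex loss]\label{prop:universal}
For every target $Q$, the function $\cL_Q^\star$ is a displacement convex admissible loss.
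\end{proposition}

Convexity and semicontinuity are stable under suprema, so that only (A2) requires a bound uniform in $\Phi$.

\begin{proof}
The choice $\Phi=0$ gives $\cL_Q^\star\geq0$. Fix $\Phi\in\cH$. By Proposition~\ref{prop:mccann},
\[
\cI_\Phi(\mu_t)=\int\Phi\Big(T_t(x),\,\mu_0(x)^{-1/d}\det(DT_t(x))^{1/d}\Big)\dd\mu_0(x).
\]
The first argument is affine in $t$ and the second is concave. As $\Phi$ is convex and nonincreasing in the second, $\cI_\Phi$ is displacement convex.

For (A1), set $F(x,v,r):=r\,\Phi(x,(v/r)^{1/d})$ for $v\geq0$ and $r>0$, set $F(x,v,0):=0$ for $v\geq 0$, and set $F:=+\infty$ elsewhere. This function is nonnegative and lower semicontinuous. It is convex and positively $1$-homogeneous in $(v,r)$, being the perspective of the convex function $v\mapsto\Phi(x,v^{1/d})$. For such integrands, Reshetnyak's theorem \citep[Theorem~2.38]{afp} states that $\lambda\mapsto\int F(x,\frac{\mathrm d\lambda}{\mathrm d\abs{\lambda}})\dd\abs{\lambda}$ is sequentially lower semicontinuous for the weak-$*$ convergence of finite vector measures on an open set. We apply it to $\lambda=(\text{Lebesgue},\mu)$ on open balls and let the radius tend to infinity. Hence $\cI_\Phi$ is lower semicontinuous.

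For (A2), the function $r\mapsto r\big(\Phi(x,r^{-1/d})-\Phi(0,0)\big)$ is continuous on $[0,+\infty)$ and locally Lipschitz on $(0,+\infty)$, with derivative bounded in absolute value by $\norm{x}+(1+1/d)r^{-1/d}$. Integrating this bound between $q(x)$ and $\mu(x)$, and then in $x$, yields
\[
\cL^\star_Q(\mu)\leq\int\norm{x}\,\abs{\mu-q}\dd x+3\int\abs{\mu-q}^{1-1/d}\dd x .
\]
On $\cD_M$ we have $\abs{\mu-q}\leq Mq$, and (A2) follows by dominated convergence.
\end{proof}

It remains to see that this loss detects every $\mu\neq Q$. The idea is to read each inequality \eqref{eq:certificate} as an affine critic.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (ii)$\implies$(iii)]
Let $h$ be a certificate, and define
\[
\ell_x(y,\sigma):=-h(x)\Big[1+d\Big(\frac{\sigma}{s(x)}-1\Big)+\langle p(x),y-x\rangle\Big],\qquad\Psi:=\sup_{x\in\R^d}\ell_x .
\]
Each $\ell_x$ is affine, and decreasing in $\sigma$. Inequality \eqref{eq:certificate}, which is an equality at $x=y$, means that $\Psi(y,s(y))=-h(y)$. In particular, $h$ is Borel. It is also $Q$-integrable, since $h(y)\leq-\ell_0(y,s(y))$ and $\int s\dd Q<+\infty$. By Lindel\"of's property, $\Psi=\sup_j\ell_{x_j}$ for some sequence $(x_j)_{j\geq 1}$.

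Suppose that $\cL_Q^\star(\mu)=0$. The function $\max(0,n+\ell_{x_1},\dots,n+\ell_{x_j})$ is a positive multiple of an element of $\cH$. Using it as a critic and letting $j\to+\infty$, monotone convergence gives for every $n\geq1$
\begin{equation}\label{eq:test}
\int\max\big\{\Psi(x,\mu(x)^{-1/d}),-n\big\}\dd\mu(x)\leq-\int\min(h,n)\dd Q .
\end{equation}
Let $\Delta:=q+(d-1)\mu-d\,q^{1/d}\mu^{1-1/d}$. By the inequality of arithmetic and geometric means, $\Delta\geq0$, with equality only where $\mu=q$. Where $\mu(x)>0$, we have
\[
\mu(x)\,\Psi\big(x,\mu(x)^{-1/d}\big)\geq\mu(x)\,\ell_x\big(x,\mu(x)^{-1/d}\big)=h(x)\big(\Delta(x)-q(x)\big),
\]
and the last expression vanishes where $\mu(x)=0$. Therefore, the left-hand side of \eqref{eq:test} is at least $\int h\Delta\dd x-\int h\dd Q$. Letting $n\to+\infty$ leads to $\int h\Delta\dd x\leq0$, that is, $\mu=Q$.
\end{proof}

\subsection{From convex losses to certificates}\label{sec:necessary}

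To rule out all losses at once, it suffices to show that convexity forces them to vanish at a wrong point. \citet{delara} argue in this way in the linear geometry of generators, by averaging two maps with the same push-forward. In Wasserstein space the solution set $\{Q\}$ is convex, and there is nothing to average. However, (A2) provides many approximate zeros, obtained by cutting $Q$ into small separated pieces, and these generate new exact zeros.

\begin{proposition}[spurious minimizers]\label{prop:spurious}
Let $Q$ be a target and $\mu\in\cP$. Suppose that there are random vectors $X\sim\mu$ and $Y\sim Q$ that are equal unless both belong to a fixed compact set, and that satisfy
\begin{equation}\label{eq:order}
\E[Y\mid X]=X,\qquad\E[s(Y)\mid X]\leq\mu(X)^{-1/d}.
\end{equation}
Then $\cL(\mu)=0$ for every displacement convex admissible loss $\cL$.
\end{proposition}

The proof is a construction with its own notation, which we give in Appendix~\ref{sec:appendix}. We now show that the absence of such couplings produces a certificate. On a finite set, this is a separation argument of the kind used in no-arbitrage theory. Compactness then extends it to $\R^d$.

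\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Assume that there is no measure $\mu$ as in the last assertion of the theorem. We call \emph{splitting} a pair $(x,\kappa)$, where $\kappa$ is a finitely supported probability measure with barycenter $x$, and we write $c(x,\kappa):=\int c(x,y)\dd\kappa(y)$.

First, let $E\subset\R^d$ be finite and nonempty. Let $\cK\subset\R^E$ be the convex cone generated by the vectors $\kappa-c(x,\kappa)\delta_x$, over all splittings with $x\in E$ and $\kappa$ supported in $E$. We claim that no element of $\cK$ has all its coordinates positive. Otherwise, there are weights $J_{xy}\geq0$ such that for every $x\in E$ we have $\sum_yJ_{xy}(y-x)=0$ and
\begin{equation}\label{eq:arbitrage}
J^-_x+(d-1)J^+_x-d\sum_{y\in E}J_{xy}\frac{s(y)}{s(x)}>0,\qquad\text{where}\quad J_x^+:=\sum_{y\in E}J_{xy},\quad J_x^-:=\sum_{y\in E}J_{yx}.
\end{equation}
The diagonal weights cancel in \eqref{eq:arbitrage}. We may thus take $J_{xx}=0$, and some other weight is positive. Choose a closed ball $C$ centered at $0$, so small that the sets $x+C$, $x\in E$, are disjoint and that \eqref{eq:arbitrage} still holds with $s(y+z)/s(x+z)$ in place of $s(y)/s(x)$ for all $z\in C$. For a small $t>0$, define
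\[
\mu(x+z):=q(x+z)+t(J^+_x-J^-_x)\quad\text{for }x\in E,\ z\in C,\qquad\mu:=q\quad\text{elsewhere}.
\]
From $x+z$, send the density $tJ_{xy}$ to $y+z$ for each $y\in E$, and leave the remaining density $q(x+z)-tJ_x^->0$ in place. Leave all other points in place too. This is a coupling $(X,Y)$ of $\mu$ and $Q$ with $\E[Y\mid X]=X$. Outside $E+C$, the second condition in \eqref{eq:order} is an equality. At $x+z$, it reads
\[
\big(q(x+z)-tJ^-_x\big)s(x+z)+t\sum_yJ_{xy}\,s(y+z)\leq\big(q(x+z)+t(J_x^+-J_x^-)\big)^{1-1/d}.
\]
The two sides agree at $t=0$. The derivative at $t=0$ of the right-hand side minus the left-hand side is $s(x+z)/d$ times the perturbed left-hand side of \eqref{eq:arbitrage}, which is positive on the compact set $C$. Hence \eqref{eq:order} holds for small $t$. Moreover, $\mu\neq Q$ because $\E\norm{Y}^2-\E\norm{X}^2=\E\norm{Y-X}^2>0$. By Proposition~\ref{prop:spurious}, this contradicts our assumption, and the claim follows.

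Separating $\cK$ from the open positive orthant, we obtain a nonzero $h_E:E\to[0,+\infty)$ such that
\begin{equation}\label{eq:finite}
\int h_E\dd\kappa\leq c(x,\kappa)\,h_E(x)\qquad\text{for every splitting $(x,\kappa)$ within $E$.}
\end{equation}

Second, restrict attention to sets $E$ that are symmetric and contain $0$. The splitting $(0,\frac12\delta_y+\frac12\delta_{-y})$ gives $h_E(y)\leq C_yh_E(0)$, with $C_y:=d(s(y)+s(-y))/s(0)$. Hence $h_E(0)>0$, and we normalize so that $h_E(0)=1$. In the compact product $\prod_{y\in\R^d}[0,C_y]$, the condition $h(0)=1$ and the inequalities \eqref{eq:finite}, for all splittings, define closed sets. We have just shown that they have the finite intersection property. Therefore, some $h:\R^d\to[0,+\infty)$ satisfies all of them. The splitting $(x,\frac12\delta_0+\frac12\delta_{2x})$ shows that $h(x)>0$.

Finally, fix $x$ and let $f(y):=c(x,y)-h(y)/h(x)$. We have $f(x)=0$ and $\int f\dd\kappa\geq0$ for every splitting $(x,\kappa)$. The convex envelope of $f$ thus vanishes at $x$. Being nowhere equal to $+\infty$, it is finite on $\R^d$, so it has a subgradient $-p(x)$ at $x$. The resulting inequality $f(y)\geq-\langle p(x),y-x\rangle$ is \eqref{eq:certificate}.
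\end{proof}

\begin{remark}[preconditioning and dimension one]
The existence of a certificate is invariant under invertible affine maps. Hence, replacing the Euclidean norm by a Mahalanobis norm in $W_2$ does not change the class of convexifiable targets. Note also that if we set $d=1$ in \eqref{eq:certificate}, then $h=s$ is always a certificate, in agreement with Example~\ref{ex:simple}(ii).
\end{remark}

\section{Application to sampling and generative modeling}\label{sec:barrier}

This section turns Theorem~\ref{thm:main} into restrictions that can be read off the potential. They involve the constant
\[
\beta_d:=d\log\frac{d}{d-1},
\]
which decreases from $\beta_2=\log4$ to $1$ as $d\to+\infty$.

\begin{theorem}[no convex loss across an energy barrier]\label{thm:barrier}
Let $Q$ be a convexifiable target. Then:
\begin{itemize}
\item[(i)] $V(x)<\max\{V(y),V(y')\}+\beta_d$ whenever $x$ lies on the segment $[y,y']$;
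\item[(ii)] there is a function $\bar q$ such that $\bar q^{\,-1/d}$ is convex and $q\leq\bar q\leq e^{\beta_d}q$.
\end{itemize}
\end{theorem}

The proof only uses the positivity of the certificate.

\begin{proof}
Integrating \eqref{eq:certificate} against a splitting $(x,\kappa)$ gives $c(x,\kappa)>0$, that is,
\begin{equation}\label{eq:split}
\int s\dd\kappa>\Big(1-\frac1d\Big)s(x).
\end{equation}
Taking $\kappa$ supported on $\{y,y'\}$ proves (i). Taking the infimum over $\kappa$ shows that the convex envelope $\check s$ of $s$ satisfies $(1-1/d)s\leq\check s\leq s$. Then $\bar q:=\check s^{\,-d}$ satisfies (ii).
\end{proof}

For instance, suppose that the density at some point between two modes is at most a quarter of its value at each of them. Then every displacement convex admissible loss has a global minimizer other than the target. This applies to very ordinary distributions.

\begin{corollary}[no universally convex divergence]\label{cor:mixture}
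For every $d\geq2$ and $m\geq2.04$, the mixture $Q_m$ is not convexifiable. In particular, no divergence $D$ is such that $D(\cdot\,\|\,Q)$ is admissible, displacement convex, and zero only at $Q$, for all targets $Q$.
\end{corollary}

\begin{proof}
We have $V(0)-V(\pm me_1)=\log\cosh(m^2)-m^2/2\geq m^2/2-\log2\geq\log4\geq\beta_d$.
\end{proof}

In the presence of a single independent Gaussian coordinate, Borell's class can be replaced by the log-concave one.

\begin{corollary}[convexity forces near log-concavity]\label{cor:logconcave}
Let $Q$ be a target on $\R^d$. If $Q\otimes\mathcal N(0,1)$ is convexifiable, then there is a convex function $U$ such that $U\leq V\leq U+\beta_{d+1}$.
\end{corollary}

\begin{proof}
Let $(x,\kappa)$ be a splitting in $\R^d$, let $\bar V:=\int V\dd\kappa$, and let $z>0$. The image of $\kappa$ by $y\mapsto(y,z+(\bar V-V(y))/z)$ has barycenter $(x,z)$. On its support, the potential of the product exceeds its value at $(x,z)$ by $\bar V-V(x)+O(z^{-2})$. Applying \eqref{eq:split} in dimension $d+1$ and letting $z\to+\infty$ gives $V(x)\leq\bar V+\beta_{d+1}$. It remains to take for $U$ the convex envelope of $V$.
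\end{proof}

By the perturbation principle of \citet{holley}, the Poincar\'e constant of such a target is at most four times that of a log-concave measure. For these targets, the ordinary Langevin diffusion already converges exponentially fast.

\section{Recovering convexity for multimodal targets}\label{sec:recover}

The previous section leaves a gap of width $\beta_d$ between unimodality and impossibility. We show that this gap contains natural targets, and then that it cannot be narrowed.

\subsection{Perturbing a strongly log-concave target}

The next result places no bound on the curvature of the perturbation.

\begin{proposition}[log-Lipschitz perturbations]\label{prop:lipschitz}
Let $Q$ be a target with $V=U+\psi$, where $U$ is $\alpha$-strongly convex, $\psi$ is $L$-Lipschitz, and $\sup\psi-\inf\psi\leq1$. If $3L^2\leq2\alpha$, then $Q$ is convexifiable.
\end{proposition}

\begin{proof}
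We check that $h:=e^\psi$ is a certificate. Let $-p(x)$ be a subgradient of $U$ at $x$. Since $e^u\leq1+u+\frac34u^2$ for $u\leq1$,
\[
\frac{h(y)}{h(x)}\leq1+\psi(y)-\psi(x)+\frac\alpha2\norm{y-x}^2\leq1+V(y)-V(x)+\langle p(x),y-x\rangle .
\]
Finally, $1+V(y)-V(x)=1+d\log(s(y)/s(x))\leq c(x,y)$.
\end{proof}

\begin{example}[convexifiable multimodal targets]
\leavevmode
\begin{itemize}
\item[(i)] For $\lambda\geq1$, the potential $\frac12\norm{x}^2+\frac1{2\lambda}\sin(\lambda x_1)$ satisfies the assumptions with $\alpha=1$ and $L=1/2$. Its number of local minima tends to infinity with $\lambda$.
\item[(ii)] The bimodal mixture $Q_m$ is convexifiable for $1<m\leq5/4$, in every dimension. Indeed, let $G(t):=t^2/4-\log\cosh t$, and let $t_0$ be the positive root of $G'$. The function $G$ is even, takes values in $[-1,0]$ on $[0,t_0]$, and is convex and increasing on $[t_0,+\infty)$. On $[0,t_0]$, we have $\abs{G'}\leq\frac1{\sqrt2}-\frac12\log(1+\sqrt2)<0.27$. With $\psi(x):=G(\min\{m\abs{x_1},t_0\})$, the function $V-\psi$ is $(1-m^2/2)$-strongly convex. It remains to note that $3(0.27m)^2\leq2-m^2$.
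\end{itemize}
\end{example}

\subsection{Approaching the critical barrier}

We now build targets whose modes are separated by an entire hyperplane of high energy.

\begin{theorem}[optimality of the barrier]\label{thm:sharp}
For every $d\geq2$ and $\beta<\beta_d$, there is a convexifiable target whose potential attains its minimum exactly at $\pm e_1$ and satisfies $V\geq\min V+\beta$ on the hyperplane $\{x_1=0\}$. Consequently, $\beta_d$ cannot be decreased in either part of Theorem~\ref{thm:barrier}.
\end{theorem}

The proof of Theorem~\ref{thm:barrier} discards the ratio $h(y)/h(x)$. We therefore look for a certificate that is much smaller at the modes than on top of the barrier.

\begin{proof}
Write $x=(x_1,x')$ and $\rho(x):=\abs{x_1}+\norm{x'}$. For $0<\varepsilon\leq1/d$, set $a:=d-1+d\varepsilon$, $K:=2/(d\varepsilon)$, and
\[
\varphi(r):=\begin{cases}a+1-r&\text{if }0\leq r\leq1,\\ ae^{K(r-1)}&\text{if }r\geq1,\end{cases}
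\qquad s(x):=\varphi(\rho(x))+\norm{x'},\qquad h(x):=\varepsilon+(1-\rho(x))_+ .
\]
After a normalization that does not affect \eqref{eq:certificate}, $s^{-d}$ is the density of a target. The minimum of $s$ is $a$, attained exactly at $\pm e_1$, and $s\geq a+1$ on $\{x_1=0\}$. The barrier is thus $d\log(1+1/a)$, which tends to $\beta_d$ as $\varepsilon\to0$.

Let us check that $h$ is a certificate. Fix $x$, and set $r_0:=\rho(x)$ and $\theta:=s(x)/(d\,h(x))$. Condition \eqref{eq:certificate} says that $s-\theta h$ has a supporting hyperplane at $x$. We have
\[
s(y)-\theta h(y)=f(\rho(y))+\norm{y'},\qquad f(r):=\varphi(r)-\theta\big(\varepsilon+(1-r)_+\big).
\]
Since $\rho$ and $y\mapsto\norm{y'}$ are convex, it suffices to find a supporting line of $f$ at $r_0$ with nonnegative slope. The function $f$ has slope $\theta-1$ on $[0,1]$, and is convex with derivative $K\varphi$ on $[1,+\infty)$. Moreover, $\norm{x'}\leq r_0\leq\varphi(r_0)$, so that $\varphi(r_0)\leq s(x)\leq2\varphi(r_0)$.
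\begin{itemize}
\item If $r_0\leq1$, then with $t:=1-r_0$,
\[
1\leq\frac{a+t}{d(\varepsilon+t)}\leq\theta\leq\frac{2(a+t)}{d(\varepsilon+t)}\leq Ka .
\]
Hence $f$ is convex and nondecreasing on $[0,+\infty)$.
\item If $r_0>1$, then $\theta\leq K\varphi(r_0)=f'(r_0)$. The tangent at $r_0$ lies below $f$ on $[1,+\infty)$ by convexity. It also does on $[0,1]$, because its slope exceeds $\theta-1$.
\end{itemize}
By Theorem~\ref{thm:main}, the target is convexifiable. For the last assertion, note that any $\bar q\geq q$ with $\bar q^{\,-1/d}$ convex satisfies $\bar q(0)\geq q(e_1)\geq e^\beta q(0)$.
\end{proof}

\section{Conclusion}

We characterized the targets that admit a displacement convex admissible loss. They form a class strictly larger than the log-concave and Borell classes, and a single loss serves all of them. At the same time, the supremum of their energy barriers is exactly $d\log\frac d{d-1}$. For targets with well-separated modes, guarantees for an admissible loss must therefore rest on a property weaker than convexity, or on another geometry.

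Three points are not settled here. We do not claim that $\cL_Q^\star$ can be optimized efficiently, and tractable convex losses for the targets of Section~\ref{sec:recover} would be of interest. We have not solved the system \eqref{eq:certificate} for the mixtures $Q_m$ with $5/4<m<2.04$. Lastly, losses that involve derivatives of the model density fall outside Definition~\ref{def:loss}.

\appendix

\section{Construction of the spurious minimizers}\label{sec:appendix}

This appendix proves Proposition~\ref{prop:spurious}. We approximate $\mu$ by many small disjoint cubes and relocate them one at a time, at random, so that the expected loss never decreases and the final arrangement is close to $Q$. That non-colliding point masses move along piecewise geodesics is a key observation of \citet{css} and \citet{parker}. Our particles must have a volume, because the loss may be infinite on singular measures, and they fill nearly all of space. Most of the work consists in leaving them enough room to circulate.

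\subsection{Setup}

Fix a displacement convex admissible loss $\cL$. Distances are taken in the norm $\norm{\cdot}_\infty$ unless another norm is displayed, and all cubes are closed and axis-parallel. Choose an integer $R\geq1$ such that $A:=[-R,R]^d$ contains the compact set of the statement. Then $X\in A$ if and only if $Y\in A$, and $\mu=q$ outside $A$. We set
\[
\omega:=Q(A)=\mu(A),\qquad B:=[-R-2,R+2]^d,\qquad I:=[\underline s,\overline s]:=\big[\tfrac12\min_As,\ \max_As\big],\qquad\Lambda:=3\sqrt d\,\overline s .
\]
The construction has four parameters, chosen in this order: $\eta\in(0,1/3)$, two mesh sizes $\delta$ and $b$, and a large integer $N$.

\paragraph{Cells} Let $\gamma:=\min\{\eta,(\eta/(2\Lambda))^d\}$. We tile $A$ by cubes $A_k$ ($k\geq1$) of side $\delta$, called \emph{cells}. Here $1/\delta$ is an integer, large enough that $51d\delta\leq\eta\gamma$ and $\max_{A_k}q\leq(1+\eta)\min_{A_k}q$ for all $k$. Let $y_k$ be the center of $A_k$, and set
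\[
\tau_k:=(1-\eta)\min_{A_k}s,\qquad\pi_{ik}:=\mathbb P(X\in A_i,Y\in A_k),\qquad a_i:=\mu(A_i)=\sum_k\pi_{ik}.
\]
When $a_i>0$, we define
\[
(\bar x_i,\sigma_i):=\sum_k\frac{\pi_{ik}}{a_i}(y_k,\tau_k)\in A\times I .
\]
By the first part of \eqref{eq:order}, $\bar x_i$ is within distance $\delta/2$ of $A_i$. By the second part and H\"older's inequality, $a_i\sigma_i\leq(1-\eta)\int_{A_i}\mu^{1-1/d}\leq(1-\eta)\delta a_i^{1-1/d}$. Together with the definition of $\tau_k$, this gives
\begin{equation}\label{eq:capacity}
a_k\sigma_k^d\leq(1-\eta)^d\delta^d,\qquad Q(A_k)\tau_k^d\leq(1-\eta)^d\delta^d\qquad\text{for all }k,
\end{equation}
where $a_k\sigma_k^d:=0$ if $a_k=0$.

For each $i$ with $a_i>0$, form the barycenter $(\bar x_i,\sigma_i)$ by adding the points $(y_k,\tau_k)$ with $\pi_{ik}>0$ one at a time. Each partial barycenter lies on the segment joining the previous one to the new point. Let $\Gamma$ be the union of the projections on $\R^d$ of all these segments, and of the chords of $B$ parallel to $e_1$ through the points $\bar x_i$ and $y_k$. It is a finite union of segments.

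\paragraph{Lots and roads} We tile $B$ by cubes of side $b\leq\eta\delta$, called \emph{blocks}, where $\delta/b$ is an integer. Let $w:=\eta b/8$. In each block that does not meet $\Gamma$, the concentric cube of side $\ell:=b-4w=(1-\eta/2)b$ is called a \emph{lot}. Only $O(1/b)$ blocks meet $\Gamma$. Since $d\geq2$, we can take $b$ so small that these blocks have total volume at most $\eta$, and that each cell contains more than
\begin{equation}\label{eq:lots}
(1-\eta)^d(\delta/\ell)^d+3
\end{equation}
lots.

A \emph{road} is an axis-parallel chord of $B$ at distance at least $w$ from every lot. The union $\cR$ of the roads contains all the points $\bar x_i$ and $y_k$. Since $d\geq2$, it also contains every point of $B$ that has a coordinate within $w$ of $b\Z$, and in particular $\partial B$.

\paragraph{Configurations} Let $r:=(\omega/N)^{1/d}$, with $N$ so large that $\overline s\,r<w$. The \emph{piece} with center $x$ and scale $\sigma\in I$ is the measure with constant density $\sigma^{-d}$ on the cube of center $x$ and side $\sigma r$. Its mass is $\omega/N$. Let $O$ be the closed set formed by the lots not contained in $A$ and by the points at distance at least $3\eta$ from $B$.

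A \emph{configuration} is a family of $N$ pieces whose cubes are disjoint from each other and from $O$. We identify it with the probability measure
\[
\frac1Z\big(Q|_O+\text{sum of the pieces}\big),\qquad Z:=Q(O)+\omega .
\]
The complement of $O\cup A$ is contained in $[-R-3,R+3]^d$, and its volume tends to $0$ with $\eta$. Hence $Z\to1$ as $\eta\to0$. Moreover, $Z\geq\omega$, and all pieces lie in $[-R-3,R+3]^d$ and have density at most $\underline s^{-d}$. Therefore, all configurations belong to $\cD_M$ for an $M$ that does not depend on $(\eta,\delta,b,N)$.

\begin{lemma}[convexity along collision-free motions]\label{lem:motion}
Let $(\nu_t)_{t\in[0,1]}$ be configurations in which the center and the scale of every piece are affine functions of $t$. Then $t\mapsto\cL(\nu_t)$ is convex.
\end{lemma}

\begin{proof}
At time $t$, the velocity field of a piece with center $x(t)$ and scale $\sigma(t)$ is $y\mapsto\dot x+(\dot\sigma/\sigma(t))(y-x(t))$. This is the gradient of a quadratic function. By compactness, the distances between pieces, and from the pieces to $O$, are bounded below uniformly in $t$. Using cutoffs, we obtain smooth functions $\phi_t$ whose gradients equal these fields on the pieces and vanish on $O$, and whose Hessians are bounded by some $H$ uniformly in $t$. For $0\leq u\leq\min\{1/H,1-t\}$, the map $\mathrm{id}+u\nabla\phi_t$ is the gradient of a convex function and pushes $\nu_t$ to $\nu_{t+u}$. The path is therefore a displacement interpolation on every interval of length at most $1/H$. The function $t\mapsto\cL(\nu_t)$ is convex on all these intervals, and it is finite by (A2). Hence it is convex on $[0,1]$.
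\end{proof}

\paragraph{Slots and dumps} For a scale $\sigma$, let $n_\sigma:=\lceil\ell/(\sigma r)\rceil-1$, and divide a lot into $n_\sigma^d$ equal cubes, called \emph{slots}. A piece of scale $\sigma$ centered in a slot lies in its interior. A \emph{row} is a line of slots parallel to $e_1$, ordered by increasing first coordinate.

To each corner $v$ of $B$ we attach a \emph{dump}. Its \emph{sites} are the points $(v_j+\operatorname{sign}(v_j)u_j)_{j\leq d}$, with $u\in[\eta,2\eta]^d\cap\Lambda r\Z^d$. For $N$ large, each dump has at least $\gamma N$ sites.

We call a configuration \emph{tidy} if every piece is centered either on a site or in a slot of a lot contained in $A$, and if the following conditions hold.
\begin{itemize}
\item[(T1)] Each nonempty lot of a cell $A_k$ is declared a \emph{source} or a \emph{destination}. In a source, the pieces have scale $\sigma_k$, and the occupied slots of each row are consecutive and include neither the first slot nor the last. In a destination, the pieces have scale $\tau_k$, and in each row the free slots precede the occupied ones.
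\item[(T2)] Each cell has at most one source and at most one destination that are not full. A full source of $A_k$ has $(n_{\sigma_k}-2)n_{\sigma_k}^{d-1}$ pieces, and a full destination has $n_{\tau_k}^d$ pieces.
\item[(T3)] In each dump, every occupied site is at least as far from the corner, in Euclidean distance, as every free site.
\end{itemize}

\subsection{Relocating one piece}

The next lemma moves a piece according to the discretized coupling, at the price of a small probability of discarding it.

\begin{lemma}[one step of the relocation]\label{lem:step}
Let $\nu$ be a tidy configuration in which every cell has an empty lot, every dump has a free site, and $A_i$ has a source. There are tidy configurations $\nu^0$ and $(\nu^k)_{k\geq1}$ such that
\begin{equation}\label{eq:step}
\cL(\nu)\leq(1-e^{-51d\delta})\,\cL(\nu^0)+e^{-51d\delta}\sum_k\frac{\pi_{ik}}{a_i}\,\cL(\nu^k).
\end{equation}
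Each of them has one piece fewer than $\nu$ in the sources of $A_i$. This piece has been added to a dump in $\nu^0$, and to a destination of $A_k$ in $\nu^k$. All other pieces stay in their lot or dump.
\end{lemma}

We first bring a piece onto the roads. There, the gap between the loss and its maximum is a nonnegative concave function of the position, so that short moves change it by a factor close to one.

\begin{proof}
\emph{Step 1: leaving the lot.} Take the source of $A_i$ that is not full if there is one, and any source of $A_i$ otherwise. Choose a nonempty row in it. Its pieces can be translated together along $e_1$, backward until one of them occupies the first slot, or forward until one of them occupies the last. The current position lies between these two. By Lemma~\ref{lem:motion}, one of the two has loss at least $\cL(\nu)$, and we select it.

We call \emph{active} the piece that occupies the end slot. The rest of the row satisfies (T1) again. No other piece of the lot lies in the same layer of slots orthogonal to $e_1$, so that the active piece can slide along $e_2$ between two opposite faces of the block. Again we select an endpoint that does not decrease the loss. The active piece now has scale $\sigma_i$ and a center $x^0\in\cR\cap A_i$.

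From now on, the other pieces are frozen. Let $g(x,\sigma)$ be the loss when the active piece has center $x$ and scale $\sigma$, whenever this is a configuration. The domain of $g$ contains $(\cR\cup\Gamma)\times I$. By Lemma~\ref{lem:motion}, $g$ is convex on every segment contained in its domain. We have shown that $\cL(\nu)\leq g(x^0,\sigma_i)$.

\emph{Step 2: the dump.} Every road has its endpoints on $\partial B$, and every facet of $B$ is a convex subset of $\cR$. Hence $g$ attains its maximum $g^*$ over $\cR\times I$ at a point $(v,\sigma^*)$, where $v$ is a corner of $B$ and $\sigma^*$ is an endpoint of $I$. Let $z$ be a free site of the dump of $v$ that maximizes $\norm{z-v}$. If $z'$ is an occupied site of this dump and $y\in[v,z]$, then by (T3)
\[
\norm{z'-y}\geq\norm{z'-v}-\norm{y-v}\geq\norm{z-y}.
\]
It follows that $\norm{z'-y}\geq\frac12\norm{z-z'}\geq\frac12\Lambda r$, and so $\norm{z'-y}_\infty>\overline s\,r$. The segment $[v,z]$ is also at distance more than $\overline s\,r$ from the lots, from $O$, and from the other dumps. Finally, it can be slightly extended beyond $v$ within $\cR$, where $g\leq g^*$. Convexity on the extended segment gives $g(z,\sigma^*)\geq g^*$. Let $\nu^0$ be the corresponding configuration, so that $\cL(\nu^0)\geq g^*$.

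\emph{Step 3: short moves.} The function $u:=g^*-g$ is concave on every segment in its domain, and nonnegative on $\cR\times I$. Let $A':=[-R-1,R+1]^d$, and suppose that $x,x'\in A'$ lie on the same road at distance $t>0$. The point $x'':=x+(x-x')/t$ is on this road, and $x=\frac1{1+t}x'+\frac t{1+t}x''$. Hence $u(x',\sigma)\leq(1+t)u(x,\sigma)\leq e^tu(x,\sigma)$.

Any point of $\cR\cap A'$ is joined to $b\Z^d$ by a path of length at most $db$ along roads within $A'$: follow its road until the running coordinate belongs to $b\Z$, then adjust the other coordinates. Moreover, all the lines of the grid $b\Z^d$ are roads. Chaining the previous inequality, we get
\begin{equation}\label{eq:harnack}
u(x',\sigma)\leq e^{\norm{x-x'}_1+4db}\,u(x,\sigma)\qquad\text{for all }x,x'\in\cR\cap A',\ \sigma\in I .
\end{equation}

\emph{Step 4: long moves.} Applying concavity successively on the segments that define $\Gamma$, and then \eqref{eq:harnack} with $\norm{\bar x_i-x^0}_1\leq2d\delta$, we obtain
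\begin{equation}\label{eq:jensen}
\sum_k\frac{\pi_{ik}}{a_i}\,u(y_k,\tau_k)\leq u(\bar x_i,\sigma_i)\leq e^{6d\delta}\,u(x^0,\sigma_i).
\end{equation}

\emph{Step 5: entering a lot.} In $A_k$, take the destination that is not full if there is one, and an empty lot otherwise. Let $z_k$ be the center of the last free slot of one of its rows, and let $\nu^k$ be the configuration in which the active piece is at $(z_k,\tau_k)$. Let $y:=z_k-te_1$, with $0<t\leq b$, be the point where the axis of this row enters the block, and let $y':=y-we_1$. Both points belong to $\cR\cap A'$, and the segment $[y',z_k]\times\{\tau_k\}$ is in the domain of $u$. By \eqref{eq:harnack}, $u(y',\tau_k)\geq(1-5db)\,u(y,\tau_k)$. Concavity then gives
\[
u(z_k,\tau_k)\leq u(y,\tau_k)+\frac tw\big(u(y,\tau_k)-u(y',\tau_k)\big)\leq\Big(1+\frac{40db}{\eta}\Big)u(y,\tau_k)\leq e^{45d\delta}\,u(y_k,\tau_k),
\]
where the last step uses $b\leq\eta\delta$ and \eqref{eq:harnack}. Combining this with \eqref{eq:jensen} yields
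\[
\cL(\nu)\leq g^*-u(x^0,\sigma_i)\leq g^*-e^{-51d\delta}\sum_k\frac{\pi_{ik}}{a_i}\big(g^*-\cL(\nu^k)\big).
\]
Since $g^*\leq\cL(\nu^0)$, this proves \eqref{eq:step}. The choices made above preserve (T1)--(T3).
\end{proof}

\subsection{Relocating all the pieces}

It remains to iterate. We empty all the cells at proportional rates, so that the departures make room for the arrivals.

\begin{proof}[Proof of Proposition~\ref{prop:spurious}]
Fix $\eta$, $\delta$, and $b$ as above. Choose a deterministic sequence $(i_n)_{n\geq1}$ in $\{i\mid a_i>0\}$ in which each $i$ has asymptotic frequency $a_i/\omega$. Let $\nu_0$ be a tidy configuration with empty dumps, no destination, and $\#\{n\leq N\mid i_n=i\}$ pieces in the sources of each cell $A_i$. The count \eqref{eq:count} below, with $n=0$, shows that it exists for large $N$.

Let $(k_n)_{n\geq1}$ and $(\xi_n)_{n\geq1}$ be mutually independent random variables, such that $\mathbb P(k_n=k)=\pi_{i_nk}/a_{i_n}$ and $\xi_n$ is Bernoulli with parameter $1-e^{-51d\delta}$. For $n=1,\dots,N$, we define $\nu_n$ as follows. If in $\nu_{n-1}$ some cell has no empty lot or some dump has no free site, the process is \emph{blocked} and $\nu_n:=\nu_{n-1}$. Otherwise, we apply Lemma~\ref{lem:step} to $\nu_{n-1}$ with $i=i_n$, and we take $\nu_n:=\nu^0$ if $\xi_n=1$ and $\nu_n:=\nu^{k_n}$ if $\xi_n=0$. By \eqref{eq:step},
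\begin{equation}\label{eq:submartingale}
\cL(\nu_0)\leq\E\,\cL(\nu_N).
\end{equation}

First, we show that blocking is unlikely. By the strong law of large numbers, almost surely,
\[
\#\{j\leq n\mid k_j=k\}=nQ(A_k)/\omega+o(N),\qquad\#\{n<j\leq N\mid i_j=k\}=(N-n)a_k/\omega+o(N),
\]
uniformly in $n\leq N$ and $k$. A full lot of scale $\sigma$, of either type, holds $(1+o(1))N\ell^d/(\omega\sigma^d)$ pieces. By (T2) and \eqref{eq:capacity}, after $n$ unblocked steps the number of nonempty lots of $A_k$ is at most
\begin{equation}\label{eq:count}
\frac1{\ell^d}\Big[\Big(1-\frac nN\Big)a_k\sigma_k^d+\frac nN\,Q(A_k)\tau_k^d\Big]+2+o(1)\leq(1-\eta)^d(\delta/\ell)^d+2+o(1).
\end{equation}
In view of \eqref{eq:lots}, for $N$ large, the probability that some cell runs out of empty lots is at most $\eta$. By Markov's inequality, $\mathbb P(\sum_{n\leq N}\xi_n\geq\gamma N)\leq51d\delta/\gamma\leq\eta$. Hence, with probability at least $1-2\eta$, the process is never blocked and fewer than $\eta N$ pieces are dumped.

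Second, we examine $\nu_N$ on this event. The dumped pieces have total mass at most $\eta$. Every other piece lies in a destination of some $A_k$, where $\tau_k^{-d}\leq(1+\eta)(1-\eta)^{-d}q$. Therefore,
\[
\int\abs{\nu_N-q}=2\int(\nu_N-q)_+\leq2\Big(\frac{1+\eta}{Z(1-\eta)^d}-1\Big)+2\eta,
\]
which tends to $0$ with $\eta$. All configurations lie in the fixed set $\cD_M$, on which $\cL$ is bounded. By (A2), $\E\,\cL(\nu_N)\to0$ as $\eta\to0$.

Finally, we take $N$ so large that, in addition, $\sum_i\abs{Z\nu_0(A_i)-a_i}\leq\eta$. As $\eta\to0$, the cells shrink, $Z\to1$, and $Q|_O$ converges in total variation to $Q|_{\R^d\setminus A}=\mu|_{\R^d\setminus A}$. Thus $\nu_0$ converges weakly to $\mu$. The convergence also holds in $W_2$, because $\nu_0\leq Mq$. By (A1) and \eqref{eq:submartingale},
\[
0\leq\cL(\mu)\leq\liminf_{\eta\to0}\cL(\nu_0)\leq\lim_{\eta\to0}\E\,\cL(\nu_N)=0 .\qedhere
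\]
\end{proof}

\end{document}
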